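\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{enumerate,booktabs}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol{\sigma}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}

\title{A bounded-regret two-sample sequential test with finite-sample error control for the shifted exponential models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract:} We test the difference between the locations of two shifted exponential populations with unknown and unequal scales. As in Rajput and Joshi (2026), the level $\alpha$ is fixed, and the risk is the sum of a multiple of the type II error probability and a sampling cost with small coefficient $c=e^{-q}$. We show that their double sequential rule is not risk efficient, and we replace their fixed-sample benchmark by a lower bound valid for all sequential tests. The bound has explicit terms of orders $cq$ and $c\sqrt q$. We then construct a nonrandomized test that attains it to within $O(c)$, the cost of a bounded number of observations, at every value of the scales. Both error probabilities of this test satisfy finite-sample bounds that are uniform in the scales, and its expected sample size under the alternative is bounded. It uses $O(\sqrt q)$ sampling operations on average, and this order is necessary for bounded regret.

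\medskip
\noindent\textbf{Keywords:} Bounded regret, Exponential distribution, Hypothesis testing, Minimum risk, Sequential sampling.

\section{Introduction}\label{sec1}
Lifetimes of components and waiting times between natural events often cannot fall below a positive threshold. A standard model for such data is the shifted exponential density
\[
f(x;\mu,\sigma)=\sigma^{-1}e^{-(x-\mu)/\sigma}\,\mathbf 1(x\ge\mu).
\]
Two populations are then compared through their thresholds $\mu_1,\mu_2$, with the scales $\sigma_1,\sigma_2$ as nuisance parameters. Kumar and Patel (1971) give a fixed-sample test. The sample sizes needed for a given accuracy depend on the scales, and this has led to sequential and multistage methods. See Mukhopadhyay and Hamdy (1984) and Mukhopadhyay and Aloufi (2024) for estimation, and Zhuang and Bapat (2022) for tests with both error probabilities prescribed.

Rajput and Joshi (2026) recently brought sampling cost into this testing problem. They found the best fixed sample sizes under proportional allocation with known scales, and estimated them by the double sequential scheme of Hu (2022). Their theorems state that the expected sample sizes are within $O(1)$ of these targets, that the type I error probability tends to $\alpha$, and that the ratio of the risk to the fixed-sample risk tends to one. The level is thus only approximate, and the comparison is with one fixed-sample design. We shall also see that the last statement does not hold.

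General theory gives part of the answer. Leading-order sample sizes in sequential design go back to Wald (1947) and Chernoff (1959). They were developed further by Garivier and Kaufmann (2016), and are now known in great generality (Agrawal, Ram and Ramdas, 2026; Degenne and Serr\'e, 2026). These results have a remainder $o(\log(1/\beta))$ at error probability $\beta$. The sharper results of Lorden (1977) and Li and Tan (2020) concern simple hypotheses and one stream of data. The leading term of our bound is the usual Kullback--Leibler term. To our knowledge, its square-root term and the matching test are new.

The paper makes the following contributions.
\begin{enumerate}
\item We prove a two-term lower bound on the expected cost of any level-$\alpha$ test, allowing adaptive allocation, adaptive stopping and randomization (Theorem \ref{lower}).
\item We construct a test whose two error probabilities are controlled in finite samples, uniformly over the scales and over the one-sided hypotheses (Theorem \ref{errors}).
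\item We find its expected sample sizes up to $O(1)$ (Theorem \ref{sizes}). We deduce our main result, that it has bounded regret relative to sequential competitors (Theorem \ref{main}). The same test solves the problem with both errors prescribed, up to a bounded number of observations.
\item We show that its number of sampling operations has the smallest order compatible with bounded regret (Theorem \ref{ops}).
\end{enumerate}

Section \ref{sec2} examines the double sequential rule. Section \ref{sec3} sets up the problem and states the lower bound. Section \ref{sec4} presents the new test and its properties, Section \ref{sec5} evaluates the gain in some examples, and Section \ref{sec6} concludes. The proofs are in the Appendix.

\section{A Motivating Example on the Price of Stopping Early}\label{sec2}
Let $X_1,X_2,\dots$ and $Y_1,Y_2,\dots$ be independent samples from $f(\cdot;\mu_1,\sigma_1)$ and $f(\cdot;\mu_2,\sigma_2)$. Write $X_{n(1)}$ and $Y_{n(1)}$ for the minima of the first $n$ terms. The hypotheses are
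\[
H_0:\mu_1-\mu_2=\Delta_0\qquad\text{and}\qquad H_1:\mu_1-\mu_2=\Delta_1,\qquad \delta=\Delta_1-\Delta_0>0.
\]
A type II error costs $A>0$, and samples of sizes $n_1,n_2$ cost $c_1n_1/\sigma_1+c_2n_2/\sigma_2$. Put $c=c_1+c_2$ and $q=\log(1/c)$. The fixed-sample benchmark of Rajput and Joshi (2026) is
\[
n_i^*=\sigma_id_\alpha,\qquad d_\alpha=\frac1\delta\log\frac{A\delta}{4\alpha c},\qquad R_{\boldsymbol n^*}=c\Big(\frac1\delta+d_\alpha\Big)\sim\frac{cq}{\delta}.
\]
Their rule starts with $m_0\ge2$ observations from each population. It samples population $i$, first in groups and then singly, until $n\ge U_n^{(i)}d_\alpha$, where $U_n^{(i)}$ is the usual unbiased estimator of $\sigma_i$. It rejects $H_0$ when the difference of the final minima exceeds a constant $b_0\ge\Delta_0$. In particular, sampling from population 2 ends with the pilot sample whenever $U^{(2)}_{m_0}d_\alpha\le m_0$. This event is rare, but its contribution to the risk is large.

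\begin{proposition}\label{prop}
Let $z=m_0(m_0-1)/n_2^*$. The type II error probability of the double sequential rule is at least
\[
\frac{\sigma_2}{\sigma_1+\sigma_2}\,e^{-m_0\delta/\sigma_2}\,\frac{e^{-z}z^{m_0-1}}{(m_0-1)!}.
\]
Hence, for fixed $m_0$, the ratio of its risk to $R_{\boldsymbol n^*}$ grows at least like $e^q/q^{m_0}$ as $q\to\infty$.
\end{proposition}

This contradicts Theorem 3(i) of Rajput and Joshi (2026). That statement is deduced there from an expansion with remainder $o(1/q)$, whereas $R_{\boldsymbol n^*}$ itself has order $qe^{-q}$.

The effect is present in their own simulation setting $\sigma_1=9$, $\sigma_2=12$, $\delta=1$, $A=10^3$, $\alpha=0.05$, $m_0=13$, $n_2^*=560$. There the bound exceeds $6.6\times10^{-17}$ and $R_{\boldsymbol n^*}<1.3\times10^{-15}$, so the risk ratio exceeds $50$. The reported value is about $0.98$, since $10^4$ replications cannot detect so rare an event. A rule with small risk must therefore control the type II error on the exponential scale.

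\section{The Problem Formulation}\label{sec3}
We subtract $\Delta_0$ from every $X_i$, so from now on $\Delta_0=0$ and $\Delta_1=\delta$. Write $\bt=(\mu_1,\mu_2,\sigma_1,\sigma_2)$ and $\bs=(\sigma_1,\sigma_2)$. The locations range over the real line. Restricting them to be positive changes nothing, because our lower bounds use only a bounded range of locations, which can be placed anywhere.

A \emph{test} draws batches of observations. The composition of each batch, the decision to stop and the final decision may depend on all earlier data and on independent randomization. The final sample sizes $N_1,N_2$ are required to be almost surely finite. We write $\xi$ for the number of batches, or \emph{sampling operations}. The test has \emph{level} $\alpha\in(0,1)$ if it rejects with probability at most $\alpha$ at every $\bt\in H_0$. Taking suprema over the locations with $\bs$ fixed, define
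\[
\beta(\bs)=\sup_{H_1}\PP_{\bt}(\text{accept }H_0),\qquad
C_j(\bs)=\sup_{H_j}\E_{\bt}\Big(\frac{c_1N_1}{\sigma_1}+\frac{c_2N_2}{\sigma_2}\Big),\quad j=0,1.
\]
For a weight $\omega\in[0,1]$, the risk is
\begin{equation}\label{risk}
R_\omega(\bs)=A\beta(\bs)+\omega C_0(\bs)+(1-\omega)C_1(\bs).
\end{equation}
For fixed-sample tests and for the double sequential rule we have $C_0=C_1$, and \eqref{risk} is the risk of Rajput and Joshi (2026) whatever the value of $\omega$. Our test will not depend on $\omega$.

Throughout, $A,\alpha,\delta$ are fixed and $c_1/c_2$ stays in a compact subset of $(0,\infty)$. Positive constants $C,\eta$ and the constants in $O(\cdot)$ may depend on these quantities and on $\bs$, and may change from line to line. Put
\[
\sigma'=\sigma_2+\delta,\qquad I=\log\frac{\sigma'}{\sigma_2},\qquad t(L)=I\sqrt{\frac{2c_1\sigma_2\sigma'}{c_2L}},
\]
and
\begin{equation}\label{V}
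V(L)=\frac{1-\alpha}{I}\left\{\frac{c_2L}{\sigma_2}+\sqrt{\frac{2c_1c_2L}{\sigma_2\sigma'}}\right\}
=(1-\alpha)\left\{\frac{c_2L}{\sigma_2I}+\frac{2c_1}{t(L)}\right\}.
\end{equation}
The function $V$ takes the place of the fixed-sample benchmark.

\begin{theorem}\label{lower}
For each $\bs$ there is a constant $C$ such that, for every $L\ge0$, every level-$\alpha$ test with $\beta(\sigma_1,\sigma')\le e^{-L}$ satisfies
\[
C_0(\bs)\ge V(L)-Cc.
\]
\end{theorem}

The scale $\sigma'$ appears because, among the densities with location $\mu_2-\delta$, the one closest to $f(\cdot;\mu_2,\sigma_2)$ in Kullback--Leibler divergence has scale $\sigma'$. The divergence equals $I$.

\section{A Screen-and-Search Sequential Sampling Strategy}\label{sec4}
The test depends on $\alpha,\delta,c_1/c_2$ and a threshold $a\ge\max\{8,\log(2/\alpha)\}$. For $n\ge3$ and $\gamma\ge0$, let
\[
S_n=\sum_{j=1}^n(Y_j-Y_{n(1)}),\qquad G_n(\gamma)=(n-2)\log\Big(1+\frac{n\gamma}{S_n}\Big).
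\]
The statistic $G_n(\gamma)$ measures the evidence that $\mu_2$ lies within $\gamma$ of $Y_{n(1)}$. The design constants are
\begin{gather*}
r=\lceil a^{1/12}\rceil,\qquad k_s=s^2+1,\qquad m=\sum_{s=1}^rk_s,\qquad
\alpha'=\alpha-e^{-a},\qquad \alpha_j=\frac{\alpha'2^{-j}}{1-\alpha'+\alpha'2^{1-j}},\\
\varepsilon=\min\Big\{\frac12,\sqrt{\frac{2c_1}{c_2a}}\Big\},\qquad
t_n=\delta\varepsilon\,\frac{a/(2n)}{\sinh\{a/(2n)\}}.
\end{gather*}
Note that $m=O(a^{1/4})$, that $t_n$ increases with $n$, and that $0<t_n\le\delta\varepsilon$.

\medskip
\noindent\textbf{Stage 1 (screening).} In round $s=1,\dots,r$, draw a new block of $k_s$ observations from each population. Let $x_s,y_s$ be the block minima, and let $S^{(s)}$ be the sum of the deviations of the $X$-block from $x_s$. Call the round \emph{informative} if $x_s>y_s$. If round $s$ is the $j$th informative round and
\[
Q_s=(k_s-1)\log\{1+k_s(x_s-y_s)/S^{(s)}\}\ge\log(1/\alpha_j),
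\]
stop and reject $H_0$. If no round rejects, keep all $m$ pairs and go on.

\medskip
\noindent\textbf{Stage 2 (main sample).} Continue sampling $Y$ until
\[
\tau=\inf\{n\ge m:G_n(\delta)\ge a\},
\]
and put $y=Y_{\tau(1)}$. This is done in batches. From a sample size $n<\tau$, go directly to the least $n'>n$ with $(n'-2)\log(1+n'\delta/S_n)\ge a$. Since $S_n$ is nondecreasing, $n'\le\tau$.

\medskip
\noindent\textbf{Stage 3 (search).} If $X_{m(1)}\le y+t_\tau$, put $x=X_{m(1)}$. Otherwise draw $X$-observations singly until one is at most $y+t_\tau$, and call it $x$. If $\lceil a\rceil$ draws produce no such observation, go to the reserve test. Put
\[
u=(x-y)/t_\tau\le1.
\]
Call the search \emph{fresh} if $x$ was drawn in this stage and $u>0$. In that case draw two more $X$-observations, let $W$ be their absolute difference, and put $w=\min\{1-u,W/\delta\}$. Otherwise put $w=1$.

\medskip
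\noindent\textbf{Stage 4 (confirmation).} Continue sampling $Y$ singly. Call $n\ge\tau$ \emph{regular} if the search was fresh and $Y_{n(1)}=y$. With $u^+=\max(u,0)$, put
\[
\gamma_n=\delta-u^+t_n-(y-Y_{n(1)}),\qquad
h_n=\begin{cases}\log(1/w)+4\log(1+n/a),& n\text{ regular},\\ 2\log n,&\text{otherwise}.\end{cases}
\]
Stop and accept $H_0$ at the first $n\in[\tau,2\tau]$ with $\gamma_n>0$ and $G_n(\gamma_n)\ge a+h_n$. If there is none, go to the reserve test.

\medskip
\noindent\textbf{Reserve test.} Start again with new pairs of observations. Stop at the first $n\ge3$ at which $G_n(\delta/2)$ and its analogue for the $X$-sample are both at least $a+2\log n$. Reject $H_0$ if and only if the new $X$-minimum exceeds the new $Y$-minimum by more than $\delta/2$.

\subsection{Why Screen and Search?}
This subsection is informal, and the proofs do not rely on it. The two populations play different roles. An observation $x$ shows with certainty that $\mu_1\le x$. To exclude $H_1$, it remains to show that $\mu_2>x-\delta$, and this needs only $Y$-observations. Under $H_0$ their number is about
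\[
\frac{a}{\log\{1+(\delta-(x-\mu_1))/\sigma_2\}}\approx\frac aI+\frac{a(x-\mu_1)}{\sigma'I^2}.
\]
Searching for an observation within $t$ of $\mu_1$ costs about $c_1/t$ and leaves a mean gap of about $t/2$. The sum $c_1/t+c_2at/(2\sigma_2\sigma'I^2)$ is smallest at $t=t(a)$, which $t_\tau$ estimates. This is the reservation-level rule of search theory (MacQueen and Miller, 1960; McCall, 1970), and it explains the square-root term in \eqref{V}. The weight $w$ lets us avoid the penalty $2\log n$ on most sample paths. That penalty would cost of the order of $\log a$ observations.

Stage 1 combines error spending (Lan and DeMets, 1983) with the idea of a test of power one (Robbins, 1970). It usually ends the experiment quickly under $H_1$. Under $H_0$ it spends nearly all of $\alpha$ early, which produces the factor $1-\alpha$. The use of batches to save operations follows Hall (1983) and Hu (2022).

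\subsection{Finite-Sample and Asymptotic Properties}
The type II error bound rests on the following lemma. Its point is that summing over all $n$ costs only a constant factor, although the threshold exceeds $b$ by only $O(1)$ when $n$ is of order $a$.

\begin{lemma}\label{cross}
Let $b\ge a\ge8$ and $0\le\varepsilon\le1/2$, and let $d_n\in[(1-\varepsilon)\delta,\delta]$ be nonrandom. For all $\mu_2$ and $\sigma_2$,
\[
\sum_{n\ge3}\PP_{\bt}\big\{Y_{n(1)}-\mu_2\ge d_n,\ G_n(d_n)\ge b+4\log(1+n/a)\big\}\le560(1+a\varepsilon^2)e^{-b}.
\]
\end{lemma}

\begin{theorem}\label{errors}
The screen-and-search test terminates almost surely. For every admissible $a$ and every $\bs$,
\begin{enumerate}[(i)]
\item $\PP_{\bt}(\text{reject }H_0)\le\alpha$ whenever $\mu_1-\mu_2\le\Delta_0$;
\item $\PP_{\bt}(\text{accept }H_0)\le Ke^{-a}$ whenever $\mu_1-\mu_2\ge\Delta_1$, where $K=562+1120\,c_1/c_2$.
\end{enumerate}
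\end{theorem}

\begin{theorem}\label{sizes}
As $a\to\infty$, the screen-and-search test satisfies the following.
\begin{enumerate}[(i)]
\item Under $H_0$,
\[
\E_{\bt}N_1=(1-\alpha)\frac{\sigma_1}{t(a)}+O(1),\qquad
\E_{\bt}N_2=(1-\alpha)\Big\{\frac aI+\frac{c_1\sigma_2}{c_2\,t(a)}\Big\}+O(1).
\]
In particular, $C_0(\bs)=V(a)+O(c)$.
\item Under $H_1$, $\E_{\bt}(N_1+N_2)=O(1)$.
\end{enumerate}
\end{theorem}

We now state the main result. Bounded regret is meant as in Starr and Woodroofe (1969): the excess risk is at most the cost of a bounded number of observations.

\begin{theorem}\label{main}
Let $R_\omega$ be the risk of the screen-and-search test with $a=q$. For every $\bs$ and every $\omega\in[0,1]$, the following hold as $q\to\infty$.
\begin{enumerate}[(i)]
\item Risk:
\[
R_\omega(\bs)=\frac{\omega(1-\alpha)}{\log(1+\delta/\sigma_2)}\left\{\frac{c_2q}{\sigma_2}+\sqrt{\frac{2c_1c_2q}{\sigma_2(\sigma_2+\delta)}}\right\}+O(c).
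\]
\item Regret: for every level-$\alpha$ test, with risk $\widetilde R_\omega$ and type II error $\widetilde\beta$,
\[
R_\omega(\bs)-\widetilde R_\omega(\bs)\le Cc\Big\{1+\log^+\frac{\widetilde\beta(\sigma_1,\sigma')}{c}\Big\},
\]
where $C$ does not depend on that test. Thus the regret is at most $O(c)$ against all tests with type II error $O(c)$. If $\omega>0$, then $\limsup R_\omega(\bs)/\widetilde R_\omega(\bs)\le1$ against all tests whose risk at $(\sigma_1,\sigma')$ is at most $ce^{o(q)}$.
\end{enumerate}
If a type II error probability $\beta_0$ is prescribed instead, take $a=\log(K/\beta_0)$. Then, as $\beta_0\to0$:
\begin{enumerate}[(i)]\setcounter{enumi}{2}
\item The test has error probabilities at most $\alpha$ and $\beta_0$ at all scales. Among all such tests, it minimizes both $C_0(\bs)$ and $C_1(\bs)$ to within $O(c)$, at every $\bs$.
\end{enumerate}
\end{theorem}

The double sequential rule uses of the order of $q$ sampling operations. The right order is $\sqrt q$.

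\begin{theorem}\label{ops}
\begin{enumerate}[(i)]
\item The screen-and-search test has $\E_{\bt}\xi=O(\sqrt a)$ under $H_0$ and $\E_{\bt}\xi=O(1)$ under $H_1$.
\item Fix $\bs$. If a family of level-$\alpha$ tests has $\beta(\sigma_1,\sigma')\le e^{-L}$ and $C_0(\bs)\le V(L)+O(c)$ as $L\to\infty$, then $\liminf L^{-1/2}\sup_{H_0}\E_{\bt}\xi>0$, the supremum being over the locations.
\end{enumerate}
\end{theorem}

\begin{remark}\label{impossible}
The failure in Proposition \ref{prop} cannot be repaired by another stopping rule. Suppose that a family of level-$\alpha$ tests had $\limsup\widetilde R_1(\bs)/R_{\boldsymbol n^*}\le1$ for every $\bs$. Its risk would be $O(cq)$ everywhere, so Theorem \ref{main} would give $\widetilde R_1(\bs)\ge(1-o(1))V(q)$. However,
\begin{equation}\label{ratio}
\frac{V(q)}{R_{\boldsymbol n^*}}=(1-\alpha)\,\frac{c_2}{c}\,\frac{\delta/\sigma_2}{\log(1+\delta/\sigma_2)}+o(1),
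\end{equation}
and the main term tends to infinity as $\sigma_2\to0$.
\end{remark}

\begin{remark}
A competitor that is as good as our test everywhere gains almost nothing from the logarithm in Theorem \ref{main}(ii). Suppose that $\widetilde R_\omega\le R_\omega+O(c)$ at every $\bs$. Then $\widetilde\beta=O(cq)$ everywhere. If $\widetilde\beta=O(cg)$ everywhere, with $g=g(q)\to\infty$, then Theorem \ref{lower} bounds the competitor's null cost below by $V(q)-O(c\log g)$ everywhere. The assumed risk bound then gives $\widetilde\beta=O(c\log g)$ everywhere. By induction, $R_\omega-\widetilde R_\omega\le O(c\log\cdots\log q)$ for any fixed number of logarithms.
\end{remark}

\section{Illustration of the Limiting Risk Ratio}\label{sec5}
The table evaluates the limit in \eqref{ratio} for $\alpha=0.05$ and $c_1=c_2$, at parameter values used by Rajput and Joshi (2026). It refers to $\omega=1$, the least favourable weight for our test. For other weights the last column is multiplied by $\omega$.
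\begin{center}
\begin{tabular}{lccc}\toprule
Setting & $\sigma_2$ & $\delta$ & $\lim R_1(\bs)/R_{\boldsymbol n^*}$\\\midrule
Simulation study & 12 & 1 & 0.49\\
Precipitation data & 22.486 & 4 & 0.52\\
Precipitation data & 22.486 & 6 & 0.54\\\bottomrule
\end{tabular}
\end{center}
In these settings our test has, in the limit, about half the risk of the fixed-sample design that knows the scales. These figures are limits, not simulation results.

\section{Concluding Thoughts}\label{sec6}
We have determined the minimum risk in the two-sample shifted exponential testing problem up to the cost of a bounded number of observations. An efficient design is far from proportional. Under $H_0$ our test takes of the order of $q$ observations from one population and $\sqrt q$ from the other, and under $H_1$ it takes a bounded number on average.

The error bounds are uniform in the scales, but the expansions hold for each fixed $\bs$. We have not identified the $O(c)$ term. We have also not optimized the design constants or the large constant $K$, and we make no claim about efficiency at moderate values of $q$. Numerical calibration and comparisons of more than two populations are natural next steps.

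\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}
Agrawal, S., Ram, A., and Ramdas, A. (2026). On stopping times of power-one sequential tests: Tight lower and upper bounds. arXiv:2504.19952.

Chernoff, H. (1959). Sequential design of experiments. \emph{Annals of Mathematical Statistics}, 30, 755--770.

Degenne, R., and Serr\'e, G. (2026). The optimal rates of sequential testing and bandit identification. arXiv:2612.05673.

Garivier, A., and Kaufmann, E. (2016). Optimal best arm identification with fixed confidence. \emph{Conference on Learning Theory}, 998--1027.

Hall, P. (1983). Sequential estimation saving sampling operations. \emph{Journal of the Royal Statistical Society, Series B}, 45, 219--223.

Hu, J. (2022). A double-sequential sampling scheme. \emph{Communications in Statistics -- Theory and Methods}, 51, 6319--6333.

Kumar, S., and Patel, H. I. (1971). A test for the comparison of two exponential distributions. \emph{Technometrics}, 13, 183--189.

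Lan, K. K. G., and DeMets, D. L. (1983). Discrete sequential boundaries for clinical trials. \emph{Biometrika}, 70, 659--663.

Li, Y., and Tan, V. Y. F. (2020). Second-order asymptotics of sequential hypothesis testing. arXiv:2001.04598.

Lorden, G. (1977). Nearly-optimal sequential tests for finitely many parameter values. \emph{Annals of Statistics}, 5, 1--21.

MacQueen, J., and Miller, R. G. (1960). Optimal persistence policies. \emph{Operations Research}, 8, 362--380.

McCall, J. J. (1970). Economics of information and job search. \emph{Quarterly Journal of Economics}, 84, 113--126.

Mukhopadhyay, N., and Aloufi, A. (2024). Second-order (s.o.) multi-stage fixed-width confidence interval (FWCI) estimation strategies for comparing location parameters from two negative exponential (NE) populations: Illustrations with cancer data. \emph{Metrika}, 87, 649--680.

Mukhopadhyay, N., and Hamdy, H. I. (1984). On estimating the difference of location parameters of two negative exponential distributions. \emph{Canadian Journal of Statistics}, 12, 67--76.

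Rajput, A., and Joshi, N. (2026). A minimum-risk and cost-efficient two-sample sequential testing framework for the shifted exponential models with application to precipitation data. arXiv:2606.20069.

R\'enyi, A. (1953). On the theory of order statistics. \emph{Acta Mathematica Academiae Scientiarum Hungaricae}, 4, 191--231.

Robbins, H. (1970). Statistical methods related to the law of the iterated logarithm. \emph{Annals of Mathematical Statistics}, 41, 1397--1409.

Starr, N., and Woodroofe, M. (1969). Remarks on sequential point estimation. \emph{Proceedings of the National Academy of Sciences}, 63, 285--288.

Wald, A. (1947). \emph{Sequential Analysis}. Wiley.

Zhuang, Y., and Bapat, S. R. (2022). On comparing locations of two-parameter exponential distributions using sequential sampling with applications in cancer research. \emph{Communications in Statistics -- Simulation and Computation}, 51, 6114--6135.
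\par\endgroup

\appendix
\section*{Appendix: Proofs}
We first collect some standard facts. By the spacings representation of exponential order statistics (R\'enyi, 1953), for $n\ge2$ the variables $n(Y_{n(1)}-\mu_2)/\sigma_2$ and $S_n/\sigma_2$ are independent. They are standard exponential and Gamma$(n-1)$, respectively. Hence $(n-1)\log\{1+n(Y_{n(1)}-\mu_2)/S_n\}$ is standard exponential, and for $n\ge3$,
\begin{equation}\label{pivot}
\PP\{G_n(Y_{n(1)}-\mu_2)\ge v\}\le e^{-v}.
\end{equation}
Summing over $n$ gives
\begin{equation}\label{union}
\PP\{G_n(Y_{n(1)}-\mu_2)\ge a+2\log n\text{ for some }n\ge3\}\le e^{-a}.
\end{equation}
The same statements hold for the $X$-sample. We often use $1/(1-e^{-v})\le1+1/v$ for $v>0$.

Put $M_n=\sum_{j\le n}(Y_j-\mu_2-\sigma_2)$, $\kappa=1/\sigma_2-1/\sigma'$ and
\[
\Lambda_n=\sum_{j\le n}\log\frac{f(Y_j;\mu_2,\sigma_2)}{f(Y_j;\mu_2-\delta,\sigma')}=nI-\kappa M_n.
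\]
The increments of $\Lambda_n$ have mean $I$ and variance at most $1$, and they do not exceed $I+1$. The process $e^{-\Lambda_n}$ is a supermartingale.

We realize every test on two infinite sequences of observations. The number $N$ of terms read from the $Y$-sequence is a stopping time for that sequence, once all other randomness is included in the initial $\sigma$-field. The same is true for the $X$-sequence. If $\E N<\infty$, Wald's identities and optional stopping give
\begin{equation}\label{wald}
\E\Lambda_N=I\,\E N,\qquad \E(\Lambda_N-IN)^2\le\E N,\qquad \E e^{-\Lambda_N}\le1.
\end{equation}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Since $U^{(2)}_n=S_n/(n-1)$, the event $\{S_{m_0}/\sigma_2\le z\}$ forces $N_2=m_0$. Its probability is at least $e^{-z}z^{m_0-1}/(m_0-1)!$. It is independent of the event $\{X_{m_0(1)}-Y_{m_0(1)}\le\Delta_0\}$, which has probability $\sigma_2(\sigma_1+\sigma_2)^{-1}e^{-m_0\delta/\sigma_2}$ under $H_1$. On the intersection the rule accepts, because further sampling can only lower the $X$-minimum. Finally, $z$ has order $1/q$ and $R_{\boldsymbol n^*}$ has order $qe^{-q}$.
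\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{lower}}]
The claim is trivial for bounded $L$. So let $L$ be large enough that $t=t(L)$ satisfies $2t\le\min(1,\delta)$. We may also assume that $C_0(\bs)\le CcL$, since otherwise there is nothing to prove.

Let $\mu$ be uniform on $[0,1]$ and, given $\mu$, let the parameter be $(\mu,\mu,\sigma_1,\sigma_2)$. In this proof $\PP$ and $\E$ refer to the joint law. Let $\cA$ be the event of acceptance and put $\Lambda=\Lambda_{N_2}$. Then $\PP(\cA)\ge1-\alpha$ and $\E(N_1+N_2)\le CL$.

\emph{Step 1: a change of measure with a data-dependent shift.} Fix $s\in\{t,2t\}$. With the minimum of an empty sample equal to $\infty$, put
\[
Z=\min\{X_{N_1(1)},Y_{N_2(1)},1\},\qquad D=\min\{s,X_{N_1(1)}-Z\}.
\]
Both are functions of the data. We have $\mu\le Z$ and $0\le D\le\delta$, so $\mu+D\le X_{N_1(1)}$ and $\mu+D-\delta\le Y_{N_2(1)}$.

Let $p_0(v)$ and $p_1(v)$ be the likelihoods of the complete record of the test at $(v,v,\sigma_1,\sigma_2)$ and $(v,v-\delta,\sigma_1,\sigma')$. Each is the product of the densities of the observations drawn, with respect to a measure that does not depend on the parameter. By the inequalities above,
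\[
\frac{p_1(\mu+D)}{p_0(\mu)}=\exp\Big(-\Lambda+\frac{N_1D}{\sigma_1}+\frac{N_2D}{\sigma'}\Big).
\]
For each record, $\int_0^1p_1(v+D)\,dv\le\int_0^2p_1(v)\,dv$. Integrating over the records in $\cA$ gives
\[
\E[\exp(-\Lambda+N_2D/\sigma');\cA]\le2e^{-L}.
\]
Since $v^+\le e^v$, it follows that
\begin{equation}\label{com}
\E[(L-\Lambda+N_2D/\sigma')^+;\cA]\le2.
\end{equation}
By \eqref{wald}, $\E[\Lambda;\cA^c]\ge-\E e^{-\Lambda}\ge-1$. Therefore
\begin{equation}\label{low1}
I\,\E N_2\ge(1-\alpha)L+\E[N_2D;\cA]/\sigma'-3.
\end{equation}

\emph{Step 2: the product $N_2D$.} Put $D'=\min\{s,X_{N_1(1)}-\mu\}$, so that $D'\le D+(Z-\mu)$. Given the record, $\mu$ has density proportional to $\exp\{(N_1/\sigma_1+N_2/\sigma_2)v\}$ on $[0,Z]$. Thus, when $N_2\ge1$, the variable $Z-\mu$ is a truncated exponential with mean at most $\sigma_2/N_2$. Hence $\E[N_2(Z-\mu)]\le\sigma_2$.

By \eqref{com} and \eqref{wald},
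\[
\E[(L-IN_2)^+;\cA]\le2+\E|\Lambda-IN_2|\le C\sqrt L.
\]
Since $0\le D'\le s\le C/\sqrt L$, we obtain
\begin{equation}\label{low2}
\E[N_2D;\cA]\ge\E[N_2D';\cA]-\sigma_2\ge\frac LI\,\E[D';\cA]-C.
\end{equation}

\emph{Step 3: the cost of searching.} Let $\zeta_i=(s-X_i+\mu)^+$. Then $D'=s-\max_{i\le N_1}\zeta_i$, where an empty maximum is $0$. The density of $X_i$ is at most $1/\sigma_1$, so Wald's identity gives
\begin{equation}\label{low3}
\E\sum_{i\le N_1}\zeta_i\le\frac{s^2}{2\sigma_1}\E N_1.
\end{equation}
Now $c_2L/(\sigma_2\sigma'I^2)=2c_1/t^2$. Hence \eqref{low1} and \eqref{low2} yield
\begin{equation}\label{key}
\frac{c_2}{\sigma_2}\E N_2\ge(1-\alpha)\frac{c_2L}{\sigma_2I}+\frac{2c_1}{t^2}\Big\{(1-\alpha)s-\E\max_{i\le N_1}\zeta_i\Big\}-Cc.
\end{equation}
Take $s=t$, add $c_1\E N_1/\sigma_1$ to both sides and use \eqref{low3}. This gives
\begin{equation}\label{slack}
C_0(\bs)\ge V(L)+\frac{2c_1}{t^2}\,\E\Big(\sum_{i\le N_1}\zeta_i-\max_{i\le N_1}\zeta_i\Big)-Cc.
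\end{equation}
The middle term is nonnegative, which proves the theorem.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{cross}}]
Let $\pi_n$ be the $n$th summand, and put
\[
\rho_n=1+\frac na,\qquad b_n=b+4\log\rho_n,\qquad I_n=\frac{b_n}{n-2},\qquad \lambda_n=\frac{nd_n}{\sigma_2(1-e^{-I_n})}.
\]
The condition on $G_n$ says that $S_n/\sigma_2\le\lambda_ne^{-I_n}$. By independence and the Poisson form of the gamma distribution function,
\begin{equation}\label{poisson}
\pi_n=\sum_{j\ge n-1}e^{-jI_n}\,\frac{e^{-\lambda_n}\lambda_n^j}{j!}.
\end{equation}

\emph{Step 1: a bound for one term.} Let $g(v)=1/(1+v^2)$. This function satisfies
\begin{equation}\label{g}
g(v+v')\le2(1+v'^2)g(v),\qquad g(v\sqrt p)\le g(v)/p\quad(0<p\le1),\qquad |(\log g)'|\le1.
\end{equation}
We have $j!\ge\sqrt{2\pi j}\,(j/e)^j$ and $\lambda-j-j\log(\lambda/j)\ge(\sqrt\lambda-\sqrt j)^2$. So the Poisson probability in \eqref{poisson} is at most $n^{-1/2}g(\sqrt{\lambda_n}-\sqrt j)$. For $j=n-1+i$ we have $(\sqrt j-\sqrt n)^2\le i+1$, and therefore
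\[
g(\sqrt{\lambda_n}-\sqrt j)\le4(i+1)\,g(\sqrt{\lambda_n}-\sqrt n).
\]
Moreover, $\sum_{i\ge0}(i+1)e^{-iI_n}\le(1+1/I_n)^2\le\rho_n^2$.

Put $z_n=[\delta/\{\sigma_2(1-e^{-I_n})\}]^{1/2}$ and $p=d_n/\delta\in[1-\varepsilon,1]$. Then
\[
\sqrt{\lambda_n}-\sqrt n=\sqrt p\,\{\sqrt n(z_n-1)-\sqrt n(p^{-1/2}-1)\},\qquad 0\le p^{-1/2}-1\le\varepsilon.
\]
By \eqref{g} and $1+n\varepsilon^2\le(1+a\varepsilon^2)\rho_n$, we get
\[
g(\sqrt{\lambda_n}-\sqrt n)\le4(1+a\varepsilon^2)\rho_n\,g\{\sqrt n(z_n-1)\}.
\]
Since $e^{-(n-2)I_n}=e^{-b}\rho_n^{-4}$, these bounds combine to give
\[
\pi_n\le16(1+a\varepsilon^2)e^{-b}\,T_n,\qquad T_n=\frac{e^{-I_n}}{\rho_n\sqrt n}\,g\{\sqrt n(z_n-1)\}.
\]
It remains to show that $\sum_nT_n\le35$.

\emph{Step 2: summation.} The terms with $z_n\le1/2$ contribute at most $4\sum_{n\ge3}n^{-3/2}<6$.

Since $b_{n+1}-b_n\le4/n$ and $b_n\ge8$,
\[
I_n-I_{n+1}\ge\frac{b_n-4}{(n-1)(n-2)}\ge\frac{I_n}{2n}.
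\]
Thus $z_n$ is increasing. With $J_n=\max(1,I_n)$,
\[
\log\frac{z_{n+1}}{z_n}=\frac12\int_{I_{n+1}}^{I_n}\frac{dv}{e^v-1}\ge\frac{I_n}{4n(e^{I_n}-1)}\ge\frac{J_ne^{-I_n}}{4n}.
\]
Put $v_n=\sqrt a(z_n-1)$ and $\ell_n=J_ne^{-I_n}/(8\rho_n\sqrt n)\le1/8$. If $z_n>1/2$, then
\[
v_{n+1}-v_n\ge\frac{\sqrt a\,J_ne^{-I_n}}{8n}\ge\ell_n,
\]
because $\rho_n\ge\sqrt{n/a}$. So the intervals $[v_n,v_n+\ell_n)$ with $z_n>1/2$ are disjoint.

Since $n\ge a/J_n$, \eqref{g} gives $g\{\sqrt n(z_n-1)\}\le J_ng(v_n)$. Hence
\[
T_n\le8\ell_ng(v_n)\le8e^{1/8}\int_{v_n}^{v_n+\ell_n}g(v)\,dv.
\]
The terms with $z_n>1/2$ therefore contribute at most $8e^{1/8}\pi<29$.
\end{proof}

In the remaining proofs, $W$ and the data of the reserve test are generated separately from the two main sequences. We regard $\tau$ and $y$ as functions of the $Y$-sequence, defined even when Stage 1 rejects. Let $\cR$ be the event that Stage 1 rejects, and let $\cB=\{X_{m(1)}\le y+t_\tau\}$. Both events belong to
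\[
\mathcal F=\sigma(X_1,\dots,X_m,Y_1,Y_2,\dots).
\]
We write $F$ for the distribution function of $X_1$.

\begin{proof}[\textbf{Proof of Theorem \ref{errors}}]
If $S_n\le2n\sigma_2$, then $G_n(\delta)\ge G_n(\delta/2)\ge(n-2)\log\{1+\delta/(4\sigma_2)\}$. This exceeds $a+2\log n$ for $n\ge Ca$. Also $\PP(S_n>2n\sigma_2)\le e^{-\eta n}$, and the same statements hold for the $X$-sample. Hence $\tau$ and the length of the reserve test have second moments $O(a^2)$. Stages 1--4 use at most $m+\lceil a\rceil+2+2\tau$ observations. Thus the test terminates, and at every $\bt$,
\begin{equation}\label{second}
\E(N_1+N_2)^2=O(a^2).
\end{equation}

(i) Let $\mu_1\le\mu_2$, so that $y_s\ge\mu_1$. Condition on $y_s$ and on $x_s>y_s$. By lack of memory, $k_s(x_s-y_s)/\sigma_1$ is then standard exponential and independent of $S^{(s)}$. So, given which rounds are informative, their statistics $Q_s$ are independent standard exponentials. The probability of passing $j$ informative rounds without rejection is
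\[
\prod_{i\le j}(1-\alpha_i)=1-\alpha'+\alpha'2^{-j}.
\]
Thus $\PP(\cR)\le\alpha'$.

The only other way to reject is through the reserve test. In that case the new $X$-minimum exceeds $\mu_1+\delta/2$ at the stopping time. By the stopping condition and \eqref{union}, this has probability at most $e^{-a}=\alpha-\alpha'$.

For later use, note that under $H_0$ each round is informative with probability $\sigma_1/(\sigma_1+\sigma_2)$, whatever its block size. Hence, under $H_0$,
\begin{equation}\label{survive}
\PP(\text{no rejection in $s$ rounds})=1-\alpha'+\alpha'\chi^s,\qquad \chi=1-\frac{\sigma_1}{2(\sigma_1+\sigma_2)}<1.
\end{equation}

(ii) Let $\mu_1\ge\mu_2+\delta$. If the reserve test accepts, its $Y$-minimum is at least $\mu_2+\delta/2$. By \eqref{union}, this has probability at most $e^{-a}$.

For $n\ge\tau$ we have $u^+t_n\ge ut_\tau=x-y$, and $x\ge\mu_1$. Therefore
\begin{equation}\label{gap}
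\gamma_n\le\delta-x+Y_{n(1)}\le Y_{n(1)}-\mu_2.
\end{equation}
By \eqref{union}, acceptance at a time that is not regular has probability at most $e^{-a}$.

It remains to treat acceptance at a regular time. For $0<v<1$ put
\[
w(v)=\min\{1-v,W/\delta\},\qquad \bar w(v)=\E\,w(v).
\]
The variable $W$ is exponential with mean $\sigma_1$. If $y+vt_\tau\ge\mu_1$, then, since $t_\tau\le\delta$,
\[
\sigma_1F(y+t_\tau)\ge\sigma_1\{1-e^{-(1-v)t_\tau/\sigma_1}\}=\E[\min\{(1-v)t_\tau,W\}\mid\mathcal F]\ge t_\tau\bar w(v).
\]
Given $\mathcal F$, on $\cR^c\cap\cB^c$, the value of $u$ produced by a successful search therefore has a sub-density on $(0,1)$ bounded by
\[
\frac{t_\tau f(y+vt_\tau;\mu_1,\sigma_1)}{F(y+t_\tau)}\le\frac{\mathbf 1(y+vt_\tau\ge\mu_1)}{\bar w(v)}.
\]
(If $F(y+t_\tau)=0$, the search cannot succeed.) The variable $W$ is independent of $\mathcal F$ and of the search.

Suppose that $u=v$, that $y+vt_\tau\ge\mu_1$, and that the test accepts at a regular time. By \eqref{gap}, the event
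\[
E_v=\bigcup_{n\ge3}\Big\{Y_{n(1)}-\mu_2\ge\delta-vt_n,\ \ G_n(\delta-vt_n)\ge a+\log\frac1{w(v)}+4\log\Big(1+\frac na\Big)\Big\}
\]
then occurs. For fixed $v$, this event involves only $W$ and the $Y$-sequence. Apply Lemma \ref{cross} conditionally on $W$, with $d_n=\delta-vt_n$ and $b=a+\log(1/w(v))$. This gives
\[
\PP(E_v)\le560(1+a\varepsilon^2)e^{-a}\bar w(v).
\]
By Fubini's theorem, acceptance at a regular time has probability at most
\[
\int_0^1\frac{\PP(E_v)}{\bar w(v)}\,dv\le560(1+2c_1/c_2)e^{-a}.
\]
Adding the three contributions proves (ii).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{sizes}}]
Call an event \emph{negligible} if its probability is $O(a^{-k})$ for every $k$. By \eqref{second} and the Cauchy--Schwarz inequality, a negligible event contributes $o(1)$ to the expected sample sizes.

\emph{Part (ii).} Under $H_1$, as $s\to\infty$, round $s$ is informative with probability tending to one, and $Q_s/k_s\to\log(1+\delta/\sigma_1)$ in probability. The critical value in round $s$ is at most $\log(2^{s+1}/\alpha)=o(k_s)$, uniformly in $a$. The rounds are independent, so the probability of passing $s$ rounds is at most $C2^{-s}$. Hence Stage 1 has bounded expected size and $\cR^c$ is negligible.

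\emph{Part (i).} The test is invariant under a common shift of the data, so we take $\mu_1=\mu_2=0$. Let $a$ be large, and put
\[
\nu=a/I,\qquad t=t(a),\qquad n_0=\lfloor a\sigma_2/(2\delta)\rfloor.
\]
Since $I\le\delta/\sigma_2$, we have $m\le n_0\le\nu/2$. The identity $4\sinh^2(I/2)=\delta^2/(\sigma_2\sigma')$ shows that the formula for $t_n$ gives $t$ at $n=\nu$. By \eqref{survive}, rejection in round $s$ has probability at most $\chi^{s-1}$, and so
\begin{equation}\label{screen}
\E[N_1+N_2;\cR]=O(1),\qquad \PP(\cR^c)=1-\alpha+O(1/a).
\end{equation}

\emph{Step 1: localization.} Let
\[
\Xi=\sqrt a+\max_{1\le n\le2\nu}\big(|M_n|+nY_{n(1)}\big),\qquad \Omega=\{\Xi\le a^{2/3},\ \tau>n_0\}.
\]
Then $|S_n-n\sigma_2|\le\Xi$ for $n\le2\nu$. Each $nY_{n(1)}$ is exponential with mean $\sigma_2$. Together with the Doob and Marcinkiewicz--Zygmund inequalities, this gives $\E\,\Xi^k=O(a^{k/2})$ for all $k\ge2$.

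By independence and \eqref{pivot},
\[
e^{-n\delta/\sigma_2}\,\PP\{G_n(\delta)\ge a\}=\PP\{Y_{n(1)}\ge\delta,\ G_n(\delta)\ge a\}\le e^{-a}.
\]
So $\PP(\tau\le n_0)\le n_0e^{-a/2}$, and $\Omega^c$ is negligible.

On $\Omega$, for $n_0\le n\le2\nu$, we have $S_n/n\in[\sigma_2/2,2\sigma_2]$. The mean value theorem then gives
\begin{equation}\label{approx}
|G_n(\gamma)-nI|\le C\{\Xi+a(\delta-\gamma)\},\qquad 0\le\gamma\le\delta.
\end{equation}
In the same range of $n$ we have $|t_n-t|\le Ca^{-3/2}|n-\nu|$. Taking $\gamma=\delta$ in \eqref{approx}, we find that on $\Omega$,
\begin{equation}\label{local}
|\tau-\nu|\le C\Xi,\qquad \Big|\frac{t_\tau}{t}-1\Big|+\Big|\frac t{t_\tau}-1\Big|\le\frac{C\Xi}a,\qquad y\le Y_{n_0(1)}\le\frac{C\Xi}a.
\end{equation}
We shall also use $\E Y_{n_0(1)}=O(1/a)$.

Now condition on $\mathcal F$ and work on $\cR^c\cap\cB^c$. The search fails with probability at most $e^{-at_\tau/\sigma_1}$, which is at most $e^{-\eta\sqrt a}$ on $\Omega$. Given success, $u$ has a decreasing density on $[-y/t_\tau,1]$, an interval containing $[0,1]$. Hence, conditionally, $\PP(u>1-v)\le v$ for $0\le v\le1$, and so
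\begin{equation}\label{uw}
\E u^+\le\tfrac12,\qquad \PP(w<v)\le(1+\delta/\sigma_1)v.
\end{equation}
Define
\[
\cG=\cR^c\cap\Omega\cap\{\text{Stage 3 produces }x\}\cap\{\log(1/w)\le\sqrt a\}.
\]
Then $\cR^c\setminus\cG$ is negligible.

Let $N$ be the number of $Y$-observations in Stages 1--4. On $\cG$, for $\tau\le n\le2\nu$, we have $h_n\le2\sqrt a$ and
\begin{equation}\label{dn}
0\le\delta-\gamma_n\le u^+t_n+Y_{n_0(1)}\le C\Xi/a.
\end{equation}
By \eqref{approx}, on $\cG$ Stage 4 accepts before time $2\tau$, and
\begin{equation}\label{Nloc}
|N-\nu|\le C\Xi.
\end{equation}
In particular, the reserve test is used only on a negligible event.

\emph{Step 2: the minimum of the screening sample.} Let $H=X_{m(1)}$. We claim that, uniformly for $0\le v\le t$,
\begin{equation}\label{density}
\PP(\cR^c,\ H\in dv)=\frac m{\sigma_1}\{1-\alpha+O(m/\sqrt a)\}\,dv.
\end{equation}
The density of $H$ is $(m/\sigma_1)e^{-mv/\sigma_1}$. Condition on $H=v$ and on the index at which the minimum occurs. The round containing that index can be informative only if its $Y$-minimum is below $v$, which has probability at most $mv/\sigma_2$. Otherwise Stage 1 gives the same decision as it would with that round deleted.

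The $X$-observations in the other rounds are conditioned to exceed $v$. This changes their joint law by at most $mv/\sigma_1$ in total variation. Applying \eqref{survive} to these $r-1$ rounds proves \eqref{density}.

Next, $H$ is independent of the $Y$-sequence and has density at most $m/\sigma_1$. By \eqref{local},
\begin{equation}\label{symdiff}
\PP(\cB\,\triangle\,\{H\le t\})\le\frac m{\sigma_1}\E[\,y+|t_\tau-t|;\Omega\,]+\PP(\Omega^c)=O(m/a).
\end{equation}

\emph{Step 3: the first sample.} On $\cR^c\cap\cB^c$, the conditional mean length of the search is at most $1/F(t_\tau)\le1+\sigma_1/t_\tau$. By \eqref{local}, $\E[|1/t_\tau-1/t|;\Omega]=O(1)$. Using \eqref{screen}, \eqref{symdiff} and \eqref{density}, we get
\begin{align}
\E N_1&\le m\,\PP(\cR^c)+\frac{\sigma_1}t\,\PP(\cR^c,\ H>t)+O(1)\notag\\
&=m(1-\alpha)+(1-\alpha)\frac{\sigma_1}t-m\{1-\alpha+O(m/\sqrt a)\}+O(1)\notag\\
&=(1-\alpha)\frac{\sigma_1}t+O(1),\label{up1}
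\end{align}
because $m^2=O(\sqrt a)$.

\emph{Step 4: the mean gap and the mean penalty.} On $\cG\cap\cB\cap\{H\le t\}$ we have $u^+\le H/t_\tau\le H/t+C\Xi/a$. On $\cB^c$ we use \eqref{uw}, and always $u^+\le1$. By \eqref{symdiff},
\begin{align}
\E[u^+;\cG]&\le\tfrac12\PP(\cR^c,\ H>t)+\E[H/t;\ \cR^c,\ H\le t]+O(a^{-1/2})\notag\\
&=\tfrac12\PP(\cR^c)+\int_0^t\Big(\frac vt-\frac12\Big)\PP(\cR^c,\ H\in dv)+O(a^{-1/2})\notag\\
&=\frac{1-\alpha}2+O(a^{-1/2}).\label{meanu}
\end{align}
In the last step, the constant part of \eqref{density} integrates to zero, and the remainder is $O(tm^2/\sqrt a)=O(a^{-1/2})$.

Adopt the convention $\gamma_{\tau-1}=\delta$ and $h_{\tau-1}=0$. On $\cG$, a time in $[\tau,N]$ can fail to be regular in only three ways.
\begin{itemize}
\item The event $\cB$ occurs. By \eqref{symdiff}, this has probability $O(mt)=O(a^{-1/4})$.
\item The event $\cB^c$ occurs and $u\le0$. The conditional probability is at most $F(y)/F(t_\tau)\le(y/\sigma_1)(1+\sigma_1/t_\tau)$. Its mean on $\Omega$ is $O(a^{-1/2})$.
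\item The $Y$-sequence has a new minimum at an index within $Ca^{2/3}$ of $\nu$. Index $n$ gives a new minimum with probability $1/n$, so this has probability $O(a^{-1/3})$.
\end{itemize}
By \eqref{uw}, $\E[\log(1/w);\cG]=O(1)$. Therefore
\begin{equation}\label{meanh}
\E[h_{N-1};\cG]\le O(1)+O(a^{-1/4}\log a)=O(1).
\end{equation}

\emph{Step 5: the second sample.} Let $0\le\gamma\le\delta$, and put $d=\delta-\gamma$ and $\kappa_\gamma=1/\sigma_2-1/(\sigma_2+\gamma)$. The function $v\mapsto\log(1+\gamma/v)$ is convex and nonincreasing, and $S_n/n\le\sigma_2+M_n/n$. Hence
\[
\log(1+n\gamma/S_n)\ge\log(1+\gamma/\sigma_2)-\kappa_\gamma M_n/n.
\]
The right side is at most $I+1$, since $M_n\ge-n\sigma_2$. Thus
\[
G_n(\gamma)\ge n\log(1+\gamma/\sigma_2)-\kappa_\gamma M_n-2(I+1).
\]
Also $\log(1+\gamma/\sigma_2)\ge I-d/\sigma'-Cd^2$ and $|\kappa_\gamma-\kappa|\le Cd$. We obtain the pathwise inequality
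\begin{equation}\label{linear}
\Lambda_n\le G_n(\gamma)+nd/\sigma'+C(1+nd^2+d|M_n|).
\end{equation}

On $\cG$, apply \eqref{linear} with $n=N-1$ and $\gamma=\gamma_n$. We have $G_n(\gamma_n)<a+h_n$, by the definition of $\tau$ if $N=\tau$ and by that of Stage 4 otherwise. By \eqref{Nloc}, $nt_n\le\nu t+C\Xi/\sqrt a$. Using \eqref{dn} and $\Lambda_N\le\Lambda_{N-1}+I+1$, we get
\[
\Lambda_N\le a+h_{N-1}+\frac{\nu t}{\sigma'}u^++C\Big(aY_{n_0(1)}+\frac{\Xi^2}a\Big)\qquad\text{on }\cG.
\]
On $\cG^c$ we use $\Lambda_N\le(I+1)N$, and $\E[N;\cG^c]=O(1)$ by \eqref{screen} and negligibility. Now \eqref{wald}, \eqref{screen}, \eqref{meanu} and \eqref{meanh} give
\[
I\,\E N\le(1-\alpha)\Big(a+\frac{\nu t}{2\sigma'}\Big)+O(1).
\]
We have $\nu t/(2\sigma'I)=c_1\sigma_2/(c_2t)$ and $\E N_2=\E N+o(1)$. Hence
\begin{equation}\label{up2}
\E N_2\le(1-\alpha)\Big(\frac aI+\frac{c_1\sigma_2}{c_2t}\Big)+O(1).
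\end{equation}

\emph{Step 6: the reverse inequalities.} Weighted by $c_1/\sigma_1$ and $c_2/\sigma_2$, the right sides of \eqref{up1} and \eqref{up2} add up to $V(a)+O(c)$. By shift invariance, the left sides add up to $C_0(\bs)$. Theorems \ref{lower} and \ref{errors} give
\[
C_0(\bs)\ge V(a-\log K)-Cc=V(a)-O(c).
\]
Both weights are of order $c$. Hence \eqref{up1} and \eqref{up2} are both equalities up to $O(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{main}}]
With $a=q$, Theorem \ref{errors} gives $A\beta(\bs)\le AKc$. Theorem \ref{sizes} gives $C_0(\bs)=V(q)+O(c)$ and $C_1(\bs)=O(c)$. This proves (i).

For (ii), put $L=q-\log^+\{\widetilde\beta(\sigma_1,\sigma')/c\}$. Then $0\le L\le q$ and $\widetilde\beta(\sigma_1,\sigma')\le e^{-L}$. For $q\ge1$ we have $\sqrt q-\sqrt L\le q-L$, so $V(q)-V(L)\le Cc(q-L)$. By Theorem \ref{lower},
\[
\widetilde R_\omega(\bs)\ge\omega V(q)-Cc(1+q-L).
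\]
Together with (i), this is the stated inequality. The two consequences follow because $A\widetilde\beta\le\widetilde R_\omega$ and $V(q)$ has order $cq$.

For (iii), the error bounds are those of Theorem \ref{errors}. By Theorem \ref{sizes}, $C_0(\bs)=V(\log(1/\beta_0))+O(c)$, which matches Theorem \ref{lower}. Finally, $C_1(\bs)=O(c)$, and every test has nonnegative cost.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{ops}}]
(i) Since $\xi\le N_1+N_2$, the claim under $H_1$ follows from Theorem \ref{sizes}(ii). Under $H_0$ we use the notation of the proof of that theorem, and it suffices to count operations on $\cG$. Stages 1 and 3 use at most $N_1$ operations, and $\E N_1=O(\sqrt a)$. Stage 4 uses $N-\tau\le C\Xi$ operations.

In Stage 2, at most $\tau/\sqrt a\le C\sqrt a$ batches have size greater than $\sqrt a$, and at most $C\Xi$ batches end beyond $\nu$. Consider any other batch, from $n$ to $n'\le\min(\nu,n+\sqrt a)$. Put $\varphi(z)=\delta/(e^{1/z}-1)$. The definition of $n'$ gives $S_n\le n'\varphi(n'/a)$. On the other hand, $S_n\ge n\sigma_2-\Xi\ge n'\sigma_2-C\Xi$.

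The function $\varphi$ is increasing, with $\varphi(1/I)=\sigma_2$ and $\varphi'(1/I)>0$. So $\sigma_2-\varphi(z)\ge\eta(1/I-z)$ on $(0,1/I]$. It follows that $n'(\nu-n')\le Ca\Xi$, and hence $\min(n',\nu-n')\le C\Xi$. There are at most $C\Xi$ such values of $n'$. Since $\E\,\Xi=O(\sqrt a)$, part (i) follows.

(ii) We use the joint law and the notation from the proof of Theorem \ref{lower}, with $t=t(L)\to0$. Take $s=2t$ in \eqref{low3} and \eqref{key}. The assumed bound on $C_0(\bs)$ gives
\[
\frac{4(1-\alpha)c_1}{t}-\frac{4c_1}{\sigma_1}\E N_1\le\frac{2(1-\alpha)c_1}{t}+O(c).
\]
Thus
\begin{equation}\label{manyX}
\liminf t\,\E N_1\ge(1-\alpha)\sigma_1/2.
\end{equation}
Now take $s=t$. By \eqref{slack},
\begin{equation}\label{waste}
\E\sum_{i\le N_1}\min\Big(\zeta_i,\max_{j<i}\zeta_j\Big)=\E\Big(\sum_{i\le N_1}\zeta_i-\max_{i\le N_1}\zeta_i\Big)\le Ct^2.
\end{equation}

Fix an integer $k\ge1$. For $i>k$, let $B_i$ be the event that $X_{i-k},\dots,X_i$ are all drawn, and in the same batch. Each batch is fixed before it is observed. So, given $\mu$, the event $B_i$ is independent of these $k+1$ observations. Also $\sum_i\mathbf 1(B_i)\ge N_1-k\xi$.

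With $p=\PP(\zeta_1\ge t/2)=1-e^{-t/(2\sigma_1)}$, we have
\[
\E\min\Big(\zeta_i,\max_{i-k\le j<i}\zeta_j\Big)\ge\frac t2\,p\,\{1-(1-p)^k\}\sim\frac{kt^3}{8\sigma_1^2}.
\]
So \eqref{waste} gives $\limsup t(\E N_1-k\,\E\xi)\le C/k$, with $C$ independent of $k$. Choose $k$ so large that $C/k<(1-\alpha)\sigma_1/2$. Then \eqref{manyX} yields $\liminf t\,\E\xi>0$. Since $t$ has order $L^{-1/2}$, and $\E\xi$ is an average over null locations, the proof is complete.
\end{proof}

\end{document}
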